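\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ACal}{\mathcal{A}}
\newcommand{\BCal}{\mathcal{B}}
\newcommand{\CCal}{\mathcal{C}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\TCal}{\mathcal{T}}

\begin{document}
\title{Nearly Tight Communication Bounds for Estimating the Minimum Value of the Sum of Two Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
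\maketitle

\begin{abstract}
Splitting methods minimize $f+g$ on $\br^n$ by processing the two convex functions separately. We determine, up to logarithmic factors, how many bits must pass between the two sides merely to decide whether the minimum value is at most $0$ or at least $\epsilon$. Assume that a minimizer has norm at most $R$ and that the functions are normalized at the origin. Let $T=\sqrt{LR^2/\epsilon}$ for functions with $L$-Lipschitz gradients and $T=MR/\epsilon$ for $M$-Lipschitz functions. When $n$ and $T$ exceed an absolute constant, the answer is $n\min\{n,T\}$. The lower bound allows randomization, any number of rounds and unlimited computation on each side. Thus one bit about the optimal value costs nearly as much as a whole minimizer. For quadratic functions we prove the lower bound $\min\{n,T\}^2$, again up to logarithmic factors, which is nearly tight when $T\geq n$. The main tool is a theorem showing that a random matrix shared between two parties keeps its small singular values when their inputs are conditioned separately.
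\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the optimal value
\begin{equation}\label{prob:P}
F^*:=\min_{x\in\br^n}F(x),\qquad F(x):=f(x)+g(x),
\end{equation}
for convex functions $f,g:\br^n\to\br$. Suppose that any computation involving only one of the two functions is cheap. We ask how much the two computations must tell each other before $F^*$ is known to accuracy $\epsilon$. In the following examples this number is all that is wanted.

{\bf Example 1. Norm minimization over an affine set.} Let $f$ be a seminorm and $g$ a large multiple of the distance to an affine set. Then $F^*$ tells us whether a linear system has a solution of small seminorm.

{\bf Example 2. Convex feasibility.} If $f$ and $g$ are the distances to two compact convex sets, then $F^*$ is the distance between the sets. It vanishes exactly when they meet.

{\bf Example 3. Least squares residuals.} If the rows of a regression problem are stored at two sites, then $f$ and $g$ are quadratic and $F^*$ measures the quality of the best linear fit.

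Goldfarb, Ma and Scheinberg \cite{GMS} solve \eqref{prob:P} by alternating linearization. Each step keeps one function, linearizes the other and solves a proximal subproblem, so only a few vectors pass between the two sides. Their fast method takes $O(\sqrt{LR^2/\epsilon})$ iterations when the gradients are $L$-Lipschitz and a minimizer lies within distance $R$ of the starting point. This is the optimal order for gradient methods. Woodworth and Srebro \cite{WS} showed that proximal oracles do not improve it in high dimension, and Arjevani and Shamir \cite{AS} proved a similar bound for distributed methods under a span condition. These results restrict what a method may do with each function, and they require it to produce a point.

The unrestricted model is due to Tsitsiklis and Luo \cite{TL}. One party holds $f$, another holds $g$, and only the bits they exchange are counted. For finding a minimizer, they proved a lower bound of order $n\log(1/\epsilon)$ and gave a cutting plane protocol whose cost is $n^2$ times logarithmic factors. The lower bound was extended to randomized protocols and many parties in \cite{AK,Ghadiri}. It remains essentially linear in $n$, and \cite{AK} raises the dependence on conditioning as an open question. Quadratic lower bounds are known for exact linear algebra \cite{CS,VWW}, for exact computation with algebraic messages \cite{LT}, and for finding approximate solutions with a single message \cite{DKS}. None of these applies to interactive protocols at polynomial accuracy. Closest to our argument is the work of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}. They use the smallest eigenvalue of a Wishart matrix and a Schur complement to prove lower bounds for methods that make matrix--vector queries.

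The optimal value presents two difficulties. First, a minimizer has $n$ coordinates, and one can try to bound how quickly a protocol learns them. An estimate of $F^*$ has only a few bits, and a protocol might find it without locating a minimizer. Second, upper and lower bounds on $F^*$ both have certificates of about $n$ numbers, namely a primal point and a dual vector. So the cost of verifying the answer cannot explain a bound much larger than $n$.

{\bf Our contribution.} We study the problem of distinguishing $F^*\leq0$ from $F^*\geq\epsilon$, for the normalized classes of Definition \ref{def:gap}. Let $T=\sqrt{LR^2/\epsilon}$ in the smooth case, $T=MR/\epsilon$ in the $M$-Lipschitz case, and
\[
\nu:=\min\{n,T\}.
\]
For $\nu$ larger than an absolute constant, we prove that the randomized communication complexity of this problem lies between
\[
\frac{n\nu}{\ln^{60}\nu}\qquad\mbox{and}\qquad O(n\nu\ln^2T).
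\]
The upper bound comes from known methods, which also find an approximate minimizer. The lower bound is Theorem \ref{the:main}. Its hard functions $f$ are built from exponentially many quadratics. When $f$ and $g$ must both be quadratic we prove the lower bound $\nu^2/\ln^{62}\nu$ (Theorem \ref{the:quad}). For $T\geq n$, therefore, estimating the minimum of two summed quadratics costs nearly as much as sending a Hessian. We have not tried to optimize the powers of the logarithms.

Both lower bounds rest on Theorem \ref{the:rect}. An $m\times m$ Gaussian matrix has unusually few singular values near zero with constant probability. We share such a matrix between two parties and show that no separate conditioning of their inputs, with relative entropy up to $m^2/\ln^7m$, makes this event likely while the rest of the spectrum stays typical. The new step turns a lower bound on conditional variances into a monotonicity property of the spectrum across scales.

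Several supporting ideas are borrowed. Descending through spectral scales is standard in local laws for random matrices (see, e.g., \cite{CMS}). Large product sets in Gaussian space were used for communication bounds in \cite{CR}. Our density increment is a continuous version of the one in \cite{GLMWZ}, and our direct product lemma conditions on success as in \cite{Raz}. Using the answers to many hard problems as an address in a table is the cheat sheet idea of \cite{ABK,Anshu}.

{\bf Organization.} Section \ref{sec:model} defines the model and recalls the upper bounds. Sections \ref{sec:rmt} and \ref{sec:rect} contain the random matrix results, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:app} gives applications, and Section \ref{sec:conclude} lists what remains open.

\section{Splitting Protocols}\label{sec:model}
Alice holds $f$ and Bob holds $g$. They share random coins and exchange bits according to a protocol tree \cite{KN}. Each bit is an arbitrary measurable function of the sender's input, the coins and the earlier bits. The output is determined by the coins and the transcript $\Pi$, and the {\em cost} is the depth of the tree. We use one standard property: once the coins are fixed, the inputs producing a given transcript form a product set. Hence independent inputs remain independent given $\Pi$.

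\begin{definition}\label{def:gap}
Let $f,g$ be convex, and let $F$ have a minimizer of norm at most $R$.
\begin{itemize}
\item In the {\em smooth class}, each $h\in\{f,g\}$ has an $L$-Lipschitz gradient, $\|\nabla h(0)\|\leq LR$ and $|h(0)|\leq LR^2$. We put $T=\sqrt{LR^2/\epsilon}$.
\item In the {\em Lipschitz class}, each $h\in\{f,g\}$ is $M$-Lipschitz and $|h(0)|\leq MR$. We put $T=MR/\epsilon$.
\end{itemize}
A protocol solves the {\em value problem} for a class if, for every pair in the class with $F^*\leq0$ or $F^*\geq\epsilon$, it identifies the correct case with probability at least $2/3$.
\end{definition}

The normalization at the origin prevents arbitrarily large affine terms from cancelling between $f$ and $g$. By rescaling, the least cost depends only on $n$ and $T$, and it is nondecreasing in both. For completeness we derive the upper bounds from known methods.

\begin{theorem}\label{the:upper}
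For $T\geq2$ and either class, a deterministic protocol solves the value problem at cost $O(n\min\{T\ln T,\ n\ln^2T\})$.
\end{theorem}
\begin{proof}
Both parties run the same method on the ball of radius $R$. At each iterate they exchange subgradients rounded to a net of mesh $\epsilon/(100R)$, which takes $O(n\ln T)$ bits.

In the smooth class they can use Nesterov's method. If the gradient errors have inner product at most $\delta$ in absolute value with every difference of two feasible points, its error after $k$ steps is $O(LR^2/k^2)+3\delta$ \cite{dA}. So $O(T)$ steps give error at most $\epsilon/5$. In the Lipschitz class they first replace $f$ and $g$ by Moreau envelopes whose parameter is a small multiple of $\epsilon/M^2$, with the same result.

Alternatively, as in \cite{TL}, they use the center of gravity method. A rounded cut at $x$ removes only points $z$ with $F(z)\geq F(x)-\epsilon/10$. The usual volume argument then gives an iterate with error at most $\epsilon/5$ within $O(n\ln T)$ steps.

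In both cases they exchange function values at the candidate points to accuracy $\epsilon/10$, using $O(\ln T)$ bits each, and compare the smallest sum with $\epsilon/2$.
\end{proof}

\section{Small Singular Values of Non-Rigid Matrices}\label{sec:rmt}
From now on $m$ is a sufficiently large integer and $\lambda:=\ln m$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We use standard facts on Gaussian and spherical concentration and on nets \cite{Ledoux,Vershynin}.

For a square matrix $X$ of order at most $m$ and for $y>0$, define
\[
u_X(y):=\frac1m\sum_i\frac{y}{\sigma_i(X)^2+y^2}.
\]
This measures the density of singular values in $[0,y]$. It changes by a factor of at most $2$ when $y$ does. Let $G$ have the same order as $X$ and independent $N(0,1/m)$ entries. For $t>0$ put
\[
Y:=X+\sqrt t\,G,\qquad
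\Gamma(y):=\frac1{m\sqrt t}\left\langle G,\ Y(Y^\top Y+y^2I)^{-1}\right\rangle .
\]

\begin{lemma}\label{lem:gauss}
Let $X$ be fixed, $y\geq1/m$ and $u:=u_Y(y)$. Then
\begin{equation}\label{eq:loop}
\|\Gamma(y)-u^2\|_2\leq\frac{(\E u)^{1/2}}{m\sqrt{ty}}+\frac{2\|u\|_2}{my}.
\end{equation}
Moreover, for each $K\geq1$ there are $C,c>0$, depending only on $K$, such that for $1/m\leq t\leq cy$,
\begin{align}
\E\left[\,|\Gamma(y)-u^2|;\ u\leq4K\right]&\leq\frac{C}{m\sqrt{ty}},\label{eq:loopcut}\\
\|u-u_X(y)\|_2&\leq\frac{Ct}{y}\qquad\mbox{if }u_X(y)\leq K.\label{eq:transfer}
\end{align}
\end{lemma}
\begin{proof}
Let $\sigma_i$ be the singular values of $Y$, $d_i:=(\sigma_i^2+y^2)^{-1}$ and $V(Y):=Y(Y^\top Y+y^2I)^{-1}$. In the singular bases of $Y$, the derivative of $V$ is
\[
(V'(Y)[E])_{ij}=d_id_j\,(y^2E_{ij}-\sigma_i\sigma_jE_{ji}).
\]
Since $\sum_id_i=mu/y$, it follows that
\[
\tr V'=(mu)^2-\sum_i\sigma_i^2d_i^2,\qquad
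\|V\|_F^2=\sum_i\sigma_i^2d_i^2\leq\frac{mu}y,\qquad
\|V'\|_F^2\leq\sum_{i,j}d_id_j=\Big(\frac{mu}{y}\Big)^2.
\]
For a standard Gaussian vector $Z$ and a smooth bounded vector field $U$ with bounded derivative, integration by parts gives
\[
\E(\langle Z,U\rangle-\mathrm{div}\,U)^2=\E\|U\|^2+\E\,\tr (U')^2\leq\E\|U\|^2+\E\|U'\|_F^2 .
\]
Take $Z=\sqrt m\,G$ and $U(Z)=V(X+\sqrt{t/m}\,Z)$, and divide by $m^3t$. We obtain
\[
\E\Big(\Gamma(y)-\frac{\tr V'}{m^2}\Big)^2\leq\frac{\E u}{m^2ty}+\frac{\E u^2}{m^2y^2}.
\]
As $|m^{-2}\tr V'-u^2|\leq u/(my)$, this proves \eqref{eq:loop}.

The function $\frac12\sum_i\ln(\sigma_i^2+y^2)$ has gradient $V$ in $Y$ and derivative $mu$ in $y$. Therefore $m\nabla u=\partial_yV$, and $m$ times the Laplacian of $u$ equals $\partial_y\tr V'$. Using $|\partial_yu|\leq u/y$ and $4y^2\sigma_i^2d_i^2\leq1$, we get
\begin{equation}\label{eq:derivs}
\|\nabla u\|_F^2\leq\frac{u}{my^3},\qquad |\tr\nabla^2u|\leq\frac{2mu^2}{y}+\frac u{y^2}.
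\end{equation}
For $t\leq y$, the first bound shows that $\sqrt u$ is a $1$-Lipschitz function of $Z$. If its mean is $s$, then $\|u\|_2\leq C(1+s^2)$ and $\Pb(u\leq4K)\leq\exp(-(s-2\sqrt K)_+^2/2)$. Now \eqref{eq:loopcut} follows from \eqref{eq:loop} and the Cauchy--Schwarz inequality, uniformly in $s$.

Finally, let $a(t):=\E u$. The Gaussian Poincar\'e inequality and \eqref{eq:derivs} give $\mathrm{Var}\,u\leq a(t)\,t/(m^2y^3)$, which is at most $a(t)$ for all $t\leq y$. The heat equation $a'=\E\,\tr\nabla^2u/(2m)$ then gives $|a'|\leq(a^2+2a)/y$. If $a(0)\leq K$ and $t\leq cy$, we conclude that $a\leq2K$ on $[0,t]$ and $|a(t)-a(0)|\leq Ct/y$. For $t\geq1/m$ we also have $\mathrm{Var}\,u\leq2K(t/y)^3$. This proves \eqref{eq:transfer}.
\end{proof}

\begin{lemma}\label{lem:ginibre}
Let $H$ be $m\times m$ with independent $N(0,1/m)$ entries. Then $\|u_H(y)-1\|_2\leq y/2+C/(my)$ for $1/m\leq y\leq1$. There is an absolute constant $K\geq1$ such that, with probability at least $0.9$, $u_H(y)\leq K$ for all $y\geq1/m$.
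\end{lemma}
\begin{proof}
Apply \eqref{eq:loop} with $X=0$ and $t=1$, so that $\Gamma(y)=1-yu\in[0,1]$. It first gives $\|u\|_2^2\leq1+\|u\|_2^{1/2}+2\|u\|_2$, so $\|u\|_2\leq C$. It then gives $\|1-yu-u^2\|_2\leq C/(my)$. Let $u_*\in[1-y/2,1]$ be the positive root of $1-yu_*-u_*^2=0$. We have $1-yu-u^2=(u_*-u)(u+u_*+y)$, and the last factor is at least $1$. Hence $\|u-u_*\|_2\leq C/(my)$, which proves the first claim. For the second, sum Chebyshev's inequality over the points $y=2^j/m\leq1$. Intermediate values of $y$ lose a factor of $2$, and $u_H(y)\leq1$ for $y\geq1$.
\end{proof}

We fix this $K$ and call $X$ {\em regular} if $u_X(y)\leq K$ for all $y\geq1/m$. We also need the quantities
\[
\varphi_y(\sigma):=\frac{\sigma}{\sigma^2+y^2}-\frac{\sigma}{\sigma^2+4y^2},\qquad
w_X(y):=\frac1m\sum_i\varphi_y(\sigma_i(X)).
\]
Direct calculation shows that for $\sigma>0$,
\begin{equation}\label{eq:kernel}
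0<\varphi_y(\sigma)\leq\frac{y}{\sigma^2+y^2},\qquad
\sigma\varphi_y(\sigma)\leq\frac{3y^2}{\sigma^2+y^2},\qquad
\frac{\varphi_y(\sigma)}{\varphi_{y/2}(\sigma)}=\frac{4\sigma^2+y^2}{\sigma^2+4y^2}.
\end{equation}
The last ratio increases with $\sigma$ and is at most $4$. In particular, $w_X(y)\leq u_X(y)$ and $w_X(y/2)\geq w_X(y)/4$.

\begin{lemma}\label{lem:w}
Let $X$ be fixed and regular.
(i) If $y\geq16K/m$ and $u_X(y)\geq1/2$, then $w_X(y)\geq c$.
(ii) If $0<\theta\leq c$ and $1/m\leq t\leq2\theta^3y$, then $\E|w_Y(y)-w_X(y)|\leq C\theta$.
\end{lemma}
\begin{proof}
(i) Let $s=1/(16K)$. The singular values below $sy$ contribute at most $2s\,u_X(sy)\leq1/8$ to $u_X(y)$. Those above $y/s$ contribute at most $2s\,u_X(y/s)\leq1/8$. The others contribute at least $1/4$, and for them $\varphi_y(\sigma)\geq cy/(\sigma^2+y^2)$.

(ii) Since $\sigma=\frac2\pi\int_0^\infty\sigma^2(\sigma^2+z^2)^{-1}dz$, every matrix satisfies $w(y)=\frac2\pi\int_0^\infty q(z)\,dz$, where
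\[
q(z):=\frac1m\sum_i\frac{3y^2\sigma_i^2}{(\sigma_i^2+z^2)(\sigma_i^2+y^2)(\sigma_i^2+4y^2)}
\leq3y\,u(y)\min\Big\{\frac1{4y^2},\frac1{z^2}\Big\}.
\]
Remove the values of $z$ that exceed $y/\theta$ or lie within $\theta y$ of $0$, $y$ or $2y$. They contribute at most $C\theta u(y)$ to the integral, which is at most $C\theta$ in expectation for both $X$ and $Y$. For the remaining $z$, partial fractions in $\sigma_i^2$ express $q(z)$ as a linear combination of $u(z)$, $u(y)$ and $u(2y)$. The coefficients do not depend on the matrix and are bounded by $Cy/(\theta(z^2+y^2))$, whose integral is at most $C/\theta$. By \eqref{eq:transfer}, each of the three values of $u$ differs between $X$ and $Y$ by at most $Ct/(\theta y)\leq C\theta^2$ in expectation.
\end{proof}

Now let $X$ be random and independent of $G$. Write the singular value decomposition as $Y=\sum_i\sigma_ia_ib_i^\top$. The entries of $\sigma=(\sigma_i)$ are almost surely positive and distinct. Put
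\[
\gamma_{ij}:=a_i^\top Gb_j,\qquad \mu_i:=t^{-1/2}\,\E[\gamma_{ii}\mid\sigma].
\]

\begin{lemma}\label{lem:rot}
For $i\neq j$, almost surely
\[
\frac m2\,\E[(\gamma_{ij}+\gamma_{ji})^2\mid\sigma]=1-t\,\frac{\mu_i-\mu_j}{\sigma_i-\sigma_j}.
\]
\end{lemma}
\begin{proof}
Give each pair $(a_i,b_i)$ an independent random sign; this does not affect the statement. Let $x_{ij}:=a_i^\top Xb_j=\sigma_i\delta_{ij}-\sqrt t\gamma_{ij}$. Given $X$ and $\sigma$, the two orthogonal factors of $Y$ have density proportional to $\exp(\frac mt\sum_l\sigma_lx_{ll})$ with respect to Haar measure. Rotate $(a_i,a_j)$ and $(b_i,b_j)$ through the same angle. With $s:=x_{ij}+x_{ji}$, the derivatives of $x_{ii}$, $x_{jj}$ and $s$ along this rotation are $s$, $-s$ and $2(x_{jj}-x_{ii})$. Invariance of Haar measure gives
\[
\E\Big[2(x_{jj}-x_{ii})+\frac mt(\sigma_i-\sigma_j)s^2\ \Big|\ X,\sigma\Big]=0.
\]
Substitute the expression for $x_{ij}$ and average over $X$ given $\sigma$.
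\end{proof}

\begin{definition}\label{def:nonrigid}
Let $\eta:=\lambda^{-12}$. A random matrix $X$ is {\em non-rigid} if for each $t\in(0,1]$, with probability at least $1-\eta$,
\begin{equation}\label{eq:nonrigid}
\frac m2\,\E[(\gamma_{ij}+\gamma_{ji})^2\mid\sigma]\geq1-\eta-t\qquad\mbox{for all }i\neq j.
\end{equation}
\end{definition}

Thus the noise keeps nearly its full size in these directions after $Y$ has been observed. We now show that this property carries a normal density of singular values from the scale $\lambda^{-3}$ down to the scale $1/m$.

\begin{theorem}\label{the:nohole}
There is an absolute constant $\Lambda\geq1$ with the following property. Let $y_j:=2^j\Lambda/m$, and let $J$ satisfy $\lambda^{-3}/2<y_J\leq\lambda^{-3}$. For large $m$ and every non-rigid $X$, the event
\begin{equation}\label{eq:hole}
X\mbox{ is regular},\qquad |u_X(y_j)-1|\leq2\lambda^{-2}\ \ (j=J,J+1),\qquad u_X(y_0)<1/2
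\end{equation}
has probability at most $1/100$.
\end{theorem}
\begin{proof}
The constants $C,c$ below do not depend on $\Lambda$, provided that $\Lambda$ is large. Define
\[
\Delta_X(y):=u_X(2y)^2-u_X(y)^2,\qquad
e_j:=\big(w_X(y_j)\Delta_X(y_{j-1})-w_X(y_{j-1})\Delta_X(y_j)\big)_+ .
\]
We first prove that for $1\leq j\leq J$,
\begin{equation}\label{eq:onescale}
\E[e_j;\ X\mbox{ regular}]\leq C\theta_j,\qquad \theta_j:=\max\{(my_j)^{-1/6},\lambda^{-3}\}.
\end{equation}
Write $y=y_j$ and $\theta=\theta_j$, and take $t=\theta^3y$. Then
\begin{equation}\label{eq:params}
\frac1m\leq t\leq1,\qquad\frac1{m\sqrt{ty}}\leq\theta,\qquad\frac{(\eta+t)y}{t}\leq2\theta .
\end{equation}
Let $\GCal$ be the event that \eqref{eq:nonrigid} holds and $u_Y(y)\leq2K$. It is determined by $\sigma$. On $\GCal$, Lemma \ref{lem:rot} shows that
\[
h_i:=\frac{\eta+t}{t}\,\sigma_i-\mu_i
\]
is a nondecreasing function of $\sigma_i$. So is the ratio in \eqref{eq:kernel}. Put $S(z):=\frac1m\sum_i\varphi_z(\sigma_i)h_i$. Chebyshev's sum inequality with weights $\varphi_{y/2}(\sigma_i)$ yields
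\begin{equation}\label{eq:cheb}
w_Y(y)\,S(y/2)\leq w_Y(y/2)\,S(y)\qquad\mbox{on }\GCal.
\end{equation}
By the definitions of $\Gamma$ and $\mu_i$,
\[
\frac1m\sum_i\varphi_z(\sigma_i)\mu_i=\E[\Gamma(z)-\Gamma(2z)\mid\sigma].
\]
On $\GCal$ we have $u_Y\leq4K$ at $y/2$, $y$ and $2y$. Hence \eqref{eq:loopcut}, which holds for every value of $X$, together with \eqref{eq:kernel} and \eqref{eq:params}, gives
\[
\E[\,|S(z)-\Delta_Y(z)|;\ \GCal]\leq C\theta\qquad(z=y/2,\ y).
\]
When $X$ is regular and $\GCal$ holds, all the values of $u$ and $w$ involved are at most $4K$. In \eqref{eq:cheb} we may therefore replace $S$ by $\Delta_Y$, and then $Y$ by $X$ using \eqref{eq:transfer} and Lemma \ref{lem:w}(ii), with expected error at most $C\theta$. The event that $X$ is regular and $\GCal$ fails has probability at most $\eta+C\theta$ by \eqref{eq:transfer}, and $e_j\leq C$ there. This proves \eqref{eq:onescale}.

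Let $e:=\sum_{j=1}^Jje_j$. Since $J\leq2\lambda$, \eqref{eq:onescale} gives
\begin{equation}\label{eq:total}
\E[e;\ X\mbox{ regular}]\leq C(\Lambda^{-1/6}+\lambda^{-1}).
\end{equation}
Suppose that $X$ satisfies the first two conditions of \eqref{eq:hole}, and that $u_X(y_i)\geq1/2$ for $j\leq i\leq J$, where $j\geq1$. This holds for $j=J$. By Lemma \ref{lem:w}(i) and \eqref{eq:kernel}, $c\leq w_X(y_i)\leq K$ for $j-1\leq i\leq J$. The definition of $e_i$ gives
\[
\frac{\Delta_X(y_{i-1})}{w_X(y_{i-1})}\leq\frac{\Delta_X(y_i)}{w_X(y_i)}+Ce_i\qquad(j\leq i\leq J).
\]
As $|\Delta_X(y_J)|\leq C\lambda^{-2}$, summing these inequalities shows that $\Delta_X(y_i)\leq C\lambda^{-2}+C\sum_{l>i}e_l$ for $j-1\leq i<J$. A second summation gives
\[
u_X(y_{j-1})^2=u_X(y_J)^2-\sum_{i=j-1}^{J-1}\Delta_X(y_i)\geq1-C\lambda^{-1}-Ce .
\]
If $e$ is below a small absolute constant, the right-hand side is at least $1/4$, and induction gives $u_X(y_0)\geq1/2$. So \eqref{eq:hole} forces $e\geq c$. The theorem follows from \eqref{eq:total} and Markov's inequality on taking $\Lambda$ large.
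\end{proof}

\section{Conditioning the Two Inputs Separately}\label{sec:rect}
Fix $\Lambda$, $y_j$ and $J$ as in Theorem \ref{the:nohole}, and put
\[
N:=\lceil m\lambda^{25}\rceil,\qquad D:=m^2\lambda^{-7}.
\]
A {\em block} is a pair $(A,B)$. Alice holds $A\in\br^{N\times N}$. Bob holds $B=(\Phi,\Psi)$, where $\Phi,\Psi\in\br^{N\times m}$ have orthonormal columns. Let $\alpha_0$ be the standard Gaussian law of $A$, and let $\beta_0$ be the law under which $\Phi$ and $\Psi$ are independent and uniform. Define
\[
H:=\frac1{\sqrt m}\Phi^\top A\Psi,\qquad v:=u_H(y_0),
\]
\[
\ECal:=\left\{H\mbox{ is regular},\quad|u_H(y_j)-1|\leq\lambda^{-2}\ \ (j=J,J+1),\quad v<1/2\right\}.
\]
Under $\alpha_0\otimes\beta_0$, the matrix $H$ is the one in Lemma \ref{lem:ginibre}. Relative entropy $\KL$ and mutual information are measured in nats.

\begin{theorem}\label{the:rect}
For large $m$, if $\KL(\alpha\|\alpha_0)\leq D$ and $\KL(\beta\|\beta_0)\leq D$, then $(\alpha\otimes\beta)(\ECal)\leq1/10$.
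\end{theorem}
\begin{proof}
Suppose not. Let $\BCal$ be the set of $B$ for which $\alpha\{A:(A,B)\in\ECal\}>1/20$. Then $\beta(\BCal)>1/20$. Since $\beta(\BCal)\ln(1/\beta_0(\BCal))\leq D+\ln2$, we have $\beta_0(\BCal)\geq e^{-40D}$.

{\em Step 1: fixing a few directions.} A {\em restriction} $\pi$ of order $r$ prescribes $\Phi$ on one $r$-dimensional subspace of $\br^m$ and $\Psi$ on another. Let $\beta_\pi$ be the uniform law on the pairs that extend it. Call $\pi$ dense if $\beta_\pi(\BCal)\geq e^{rm}\beta_0(\BCal)$. The empty restriction is dense, and every dense restriction has $r\leq40D/m=40m\lambda^{-7}$. Choose a dense $\pi$ of maximal order $r$, and let $\beta':=\beta_\pi(\cdot\mid\BCal)$. For the rest of the proof $(A,B)$ has law $\alpha\otimes\beta'$. By the definition of $\BCal$, the event $\ECal$ has probability greater than $1/20$.

After fixed orthogonal changes of basis, $\Phi=\mathrm{diag}(I_r,\Phi')$ and $\Psi=\mathrm{diag}(I_r,\Psi')$, where $\Phi'$ and $\Psi'$ have $N':=N-r$ rows and $m-r$ columns. Fix unit vectors $a,b\in\br^{m-r}$. Under $\beta_\pi$, the pair $(\Phi'a,\Psi'b)$ is uniform on the product of two unit spheres in $\br^{N'}$. Prescribing its value gives a restriction $\pi^+$ of order $r+1$, which is not dense. Therefore, under $\beta'$,
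\begin{equation}\label{eq:spread}
(\Phi'a,\Psi'b)\mbox{ has density }\beta_{\pi^+}(\BCal)/\beta_\pi(\BCal)\leq e^m\mbox{ with respect to the uniform law.}
\end{equation}

{\em Step 2: a Schur complement.} Partition $A$ conformally and set
\[
X:=\frac1{\sqrt m}\,\Phi'^\top(A_{22}-A_{21}A_{11}^{-1}A_{12})\Psi'.
\]
Since $\alpha$ has a density, $A_{11}$ and $H$ are almost surely invertible. The matrix $X^{-1}$ is obtained by deleting $r$ rows and $r$ columns of $H^{-1}$. Interlacing of singular values gives
\[
u_H(y)-\frac{2r}{my}\leq u_X(y)\leq u_H(y).
\]
Here $2r/(my_J)\leq160\lambda^{-4}$, so $\ECal$ implies \eqref{eq:hole}. It remains to show that $X$ is non-rigid, which will contradict Theorem \ref{the:nohole}.

{\em Step 3: the noise stays uncertain in most directions.} Fix $t\in(0,1]$, and let $Z$ be an independent standard Gaussian $N'\times N'$ matrix. Then $G:=\Phi'^\top Z\Psi'/\sqrt m$ has independent $N(0,1/m)$ entries and is independent of $X$. Let
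\[
\Omega:=(A_{11},A_{12},A_{21},A_{22}+\sqrt tZ),\qquad Z':=\frac{Z-\sqrt tA_{22}}{\sqrt{1+t}} .
\]
The matrix $Y=X+\sqrt tG$ is a function of $(\Omega,B)$, and $Z-Z'/\sqrt{1+t}$ is a function of $\Omega$. If $A$ had law $\alpha_0$, then $Z'$ would be standard Gaussian and independent of $\Omega$. By the chain rule, the relative entropy of the law of $Z'$ given $\Omega$, with respect to the standard Gaussian law, has expectation at most $D$.

Let $\Sigma:=\mathrm{Cov}(Z'\mid\Omega)$, an operator on a space of dimension $N'^2$, and let $P$ be the positive part of $I-\Sigma$. Gaussian laws maximize entropy for a given covariance. So the relative entropy above is at least $\frac12\sum_l(s_l-1-\ln s_l)\geq\frac14\|P\|_F^2$, where the $s_l$ are the eigenvalues of $\Sigma$. Hence
\begin{equation}\label{eq:traceP}
0\preceq P\preceq I,\qquad\frac{\E\,\tr P}{N'^2}\leq\frac{2\sqrt D}{N'}\leq\frac{4m}{N}.
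\end{equation}

{\em Step 4: Bob's subspaces avoid the exceptional directions.} For unit $x,x'\in\br^{N'}$ put $\chi(x,x'):=\|P^{1/2}[xx'^\top]\|_F\leq1$. This function is $1$-Lipschitz in each argument, and its mean square under the uniform law is $\tr P/N'^2$. By concentration on the spheres, it exceeds $\sqrt{\tr P}/N'+s$ on a set of measure at most $Ce^{-cNs^2}$.

Let $\chi_*$ be the supremum of $\chi(\Phi'a,\Psi'b)$ over unit $a,b$. By bilinearity, it is at most twice the maximum over $a,b$ in a $1/4$-net of size at most $9^m$. Since $B$ is independent of $\Omega$, we can apply \eqref{eq:spread} given $\Omega$. A union bound with $s$ a large multiple of $\sqrt{m/N}$ shows that $\chi_*\leq2\sqrt{\tr P}/N'+2s$, except with probability $e^{-m}$. With \eqref{eq:traceP} we obtain
\begin{equation}\label{eq:chi}
\E\chi_*^2\leq Cm/N\leq C\lambda^{-25}.
\end{equation}
For $i\neq j$ we have $\sqrt{m/2}\,(\gamma_{ij}+\gamma_{ji})=\langle Z,U\rangle$, where
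\[
U:=\frac1{\sqrt2}\,\Phi'(a_ib_j^\top+a_jb_i^\top)\Psi'^\top .
\]
Up to sign, $U$ is determined by $(\Omega,B)$. It satisfies $\|U\|_F=1$ and $\|P^{1/2}[U]\|_F\leq\sqrt2\chi_*$. As $B$ is independent of $(A,Z)$,
\[
\E[\langle Z,U\rangle^2\mid\Omega,B]\geq\frac{\langle U,\Sigma[U]\rangle}{1+t}\geq1-2\chi_*^2-t.
\]
Now take the conditional expectation given $\sigma$. By \eqref{eq:chi} and Markov's inequality, $2\E[\chi_*^2\mid\sigma]>\eta$ with probability at most $C\lambda^{-13}\leq\eta$. So $X$ is non-rigid.
\end{proof}

Next we check that $\ECal$ is not too rare, and that it can be recognized from $v$ alone.

\begin{corollary}\label{cor:low}
There is an absolute constant $p_0>0$ such that, for large $m$ and every $\tau\in[1/4,1/2)$, under $\alpha_0\otimes\beta_0$,
\[
p_0\leq\Pb(v\leq\tau)\leq1/8,\qquad\Pb(\ECal\mid v\leq\tau)\geq0.8,\qquad \E v^2\leq C .
\]
\end{corollary}
\begin{proof}
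The ordered singular values of $H$ have density proportional to $\prod_{i<j}(\sigma_j^2-\sigma_i^2)_+\prod_ie^{-m\sigma_i^2/2}$ on the positive orthant. Each factor is log-supermodular. For such a density, any two increasing events are nonnegatively correlated \cite{KR}. Regularity is an increasing event, as are $\{v\leq\tau\}$ and $\{\sigma_{\min}(H)\geq8Ky_0\}$.

Edelman \cite{Edelman} proved that $\Pb(m\sigma_{\min}(H)\geq s)\to e^{-s-s^2/2}$ for every $s>0$. So with probability bounded below, $H$ is regular and $\sigma_{\min}(H)\geq8Ky_0$. In that case $v\leq u_H(8Ky_0)/(4K)\leq1/4$. This gives $p_0$.

Given $v\leq\tau$, the matrix $H$ is regular with probability at least $0.9$. The conditions at $y_J$ and $y_{J+1}$ fail with probability $o(1)$ by Lemma \ref{lem:ginibre}, which also bounds $\E v^2$. This proves the conditional bound. Finally, $\Pb(\ECal)\leq1/10$ by Theorem \ref{the:rect}, so $\Pb(v\leq\tau)\leq1/8$.
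\end{proof}

\section{Lower Bounds for the Value Problem}\label{sec:lower}
Let $\nu=\min\{n,T\}$ be large and take $m:=\lfloor\nu/\ln^{27}\nu\rfloor$, so that $N\leq2\nu/\ln^2\nu$. Put $\delta_0:=p_0/400$. Fix a constant $\delta\leq\delta_0$, the reciprocal of an integer, such that
\begin{equation}\label{eq:delta}
2h(\delta)-\ln(1-2\delta)\leq\delta_0/4,
\end{equation}
where $h$ is the binary entropy function, and let $\omega:=\delta^2/4$. Dividing $[1/4,1/2]$ into $1/\delta$ equal intervals, we find $\tau\in[1/4,1/2)$ with $\Pb(\tau<v<\tau+\delta/4)\leq\delta$. Call a block {\em low} if $v\leq\tau$ and {\em high} if $v\geq\tau+\delta/4$. Let $p$ and $p'$ be the probabilities of these two events. Then $p_0\leq p\leq1/8$ and $p'\geq1-p-\delta$.

We first express $v$ as the approximate value of a convex problem. Let $k$ be a constant, chosen below, and draw independent vectors $b_1,\ldots,b_k\sim N(0,I_m/(k\Lambda))$ from the shared coins. Let $\tilde A:=A$ if $\|A\|\leq3\sqrt N$, and $\tilde A:=0$ otherwise. For $x=(\xi_i,\zeta_i)_{i\leq k}\in\br^{2kN}$, Alice forms a linear map $W$ and Bob forms an affine set $\ACal$:
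\[
Wx:=\Big(\frac{\tilde A\xi_i}{\sqrt m}-\zeta_i,\ y_0\xi_i\Big)_{i\leq k},\qquad
\ACal:=\{x:\ \xi_i\in\mathrm{range}\,\Psi,\ \Phi^\top\zeta_i=b_i\mbox{ for all }i\}.
\]

\begin{lemma}\label{lem:block}
Let $M_0:=5\sqrt{N/m}$ and $\hat v:=\min_{x\in\ACal}\|Wx\|^2$. Then $\|W\|\leq M_0$ and $\|W^{-1}\|\leq mM_0$. For a suitable constant $k$ and large $m$, $\E|\hat v-v|\leq p_0\omega/400$ under $\alpha_0\otimes\beta_0$.
\end{lemma}
\begin{proof}
The norm bounds follow from $\|\tilde A\|\leq3\sqrt N$ and $1/m\leq y_0\leq1$. Suppose $\tilde A=A$. Writing $\xi_i=\Psi z$ and minimizing first over $\zeta_i$, we get
\[
\hat v=\sum_i\min_z\left\{\|Hz-b_i\|^2+y_0^2\|z\|^2\right\}=\sum_iy_0^2\,b_i^\top(HH^\top+y_0^2I)^{-1}b_i .
\]
Given $H$, this has mean $v$, because $my_0=\Lambda$, and variance at most $2v^2/k$. The event $\tilde A\neq A$ has probability at most $e^{-N/2}$. On it, both $v$ and the conditional mean of $\hat v$ are at most $m$. Hence $\E|\hat v-v|\leq C/\sqrt k+2me^{-N/2}$.
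\end{proof}

\subsection{Quadratic Functions}
\begin{theorem}\label{the:quad}
Let $\nu=\min\{n,T\}$ exceed an absolute constant. Every protocol that solves the value problem for the quadratic pairs in the smooth class has cost at least $\nu^2/\ln^{62}\nu$.
\end{theorem}
\begin{proof}
Draw one block from $\alpha_0\otimes\beta_0$. With $\tau':=\tau+\delta/16$, let
\begin{equation}\label{eq:quad}
f(x):=\|Wx\|^2-\tau',\qquad g(x):=\frac{16M_0^2}{\delta}\dist(x,\ACal)^2 .
\end{equation}
For every $x$ we have $\sqrt{\hat v}\leq\|Wx\|+M_0\dist(x,\ACal)$. The Cauchy--Schwarz inequality therefore gives
\[
\frac{\hat v}{1+\delta/16}\leq F^*+\tau'\leq\hat v .
\]
Except with probability $3\delta$, the block is low or high, $|\hat v-v|\leq\delta/16$, and $\hat v\leq C$. In that case $F^*\leq0$ for a low block and $F^*\geq\delta/16$ for a high one. Also, the minimizers of $F$ and of $\|Wx\|$ over $\ACal$ both satisfy $\|Wx\|^2\leq C$. So the pair lies in the smooth class with $L=CM_0^2$ and $R=CmM_0$. For $\epsilon=\delta/16$ we have $\sqrt{LR^2/\epsilon}\leq CN\leq T$, and the dimension is $2kN\leq n$.

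Repeat the protocol a constant number of times to reduce its error to $\delta$, and let $s$ be the resulting cost. Let $\mathcal Y$ be the event that it answers ``$F^*\leq0$''. This event differs from $\{v\leq\tau\}$ with probability at most $4\delta$. Given the coins and the transcript, $A$ and $B$ are independent. The relative entropy of their conditional law with respect to $\alpha_0\otimes\beta_0$ has mean at most $s$, so it exceeds $D$ with probability at most $s/D$. Corollary \ref{cor:low} and Theorem \ref{the:rect} give
\[
0.8p-4\delta\leq\Pb(\ECal\cap\mathcal Y)\leq0.1(p+4\delta)+s/D .
\]
Hence $s\geq p_0D/2\geq c\nu^2/\ln^{61}\nu$.
\end{proof}

\subsection{General Convex Functions}
When $n$ is much larger than $T$ there is room for many blocks. Averaging their values would not help, since the average can be estimated from a few sampled blocks. Instead we force the parties to identify the whole set of low blocks. The following lemma shows that this is expensive.

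\begin{lemma}\label{lem:product}
Let $(A_j,B_j)$, $j\leq\ell$, be independent blocks with law $\alpha_0\otimes\beta_0$, and let $m$ be large. Suppose a protocol of cost at most $\delta_0\ell D$ outputs a set $\hat S\subset\{1,\ldots,\ell\}$. Say that it wins if $|\hat S|\geq p_0\ell/2$ and at least half of the blocks in $\hat S$ lie in $\ECal$. Then it wins with probability at most $e^{-\delta_0\ell}$.
\end{lemma}
\begin{proof}
Suppose otherwise, and fix coins for which the winning probability exceeds $e^{-\delta_0\ell}$. Let $\Pb'$ be the law $\Pb$ of the inputs conditioned on winning, so that $\KL(\Pb'\|\Pb)\leq\delta_0\ell$. All expectations and mutual informations in this proof refer to $\Pb'$. Let $\mathcal F_j$ consist of $\Pi$ and the first $j-1$ blocks, and let $\Pb'_j$ be the law of block $j$ given $\mathcal F_j$. The entropy of $\Pi$ is at most the cost, so the chain rule gives
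\[
\sum_j\E\,\KL(\Pb'_j\|\alpha_0\otimes\beta_0)\leq\delta_0\ell+\delta_0\ell D\leq2\delta_0\ell D .
\]
The two parties' inputs are independent under $\Pb(\cdot\mid\Pi)$. Expanding mutual information in both arguments and keeping the diagonal terms, we get
\[
\sum_jI(A_j;B_j\mid\mathcal F_j)\leq I\big((A_j)_j;(B_j)_j\mid\Pi\big)\leq\E\,\KL\big(\Pb'(\cdot\mid\Pi)\,\|\,\Pb(\cdot\mid\Pi)\big)\leq\delta_0\ell .
\]
Call $j$ exceptional if $\KL(\Pb'_j\|\alpha_0\otimes\beta_0)>D$ or if the mutual information of $A_j$ and $B_j$ under $\Pb'_j$ exceeds $1/50$. The expected number of exceptional indices is at most $52\delta_0\ell$. For any other $j$, Pinsker's inequality puts $\Pb'_j$ within total variation distance $0.1$ of the product of its marginals. Theorem \ref{the:rect} then gives $\Pb'_j(\ECal)\leq0.2$. Since $\hat S$ is determined by $\Pi$,
\[
0.5\,\E|\hat S|\leq\E\sum_{j\in\hat S}\Pb'_j(\ECal)\leq0.2\,\E|\hat S|+52\delta_0\ell .
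\]
This implies $0.15p_0\leq52\delta_0=0.13p_0$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{the:main}
Let $\nu=\min\{n,T\}$ exceed an absolute constant. For both the smooth class and the Lipschitz class, every protocol that solves the value problem has cost at least $n\nu/\ln^{60}\nu$.
\end{theorem}
\begin{proof}
Let $\ell:=\lfloor n/(2kN)\rfloor\geq c\ln^2\nu$ and $s_*:=\delta_0\ell D/2$. Then $s_*\geq cn\nu/\ln^{59}\nu$, and $\ln s_*=o(\ell)$ as $\nu\to\infty$. It suffices to rule out a protocol of cost at most $s_*$.

{\em Step 1: the distribution.} Let $s:=\lfloor(\ell+1)p\rfloor$. This is a mode of the binomial law, so $\binom\ell sp^s(1-p)^{\ell-s}\geq1/(\ell+1)$. Also $p_0\ell/2\leq s\leq\ell/2$. A greedy choice gives a family $\CCal$ of $s$-element subsets of $\{1,\ldots,\ell\}$ with
\[
|\CCal|\geq\binom\ell se^{-2h(\delta)\ell},\qquad|S\setminus S'|\geq\delta\ell\quad\mbox{for distinct }S,S'\in\CCal .
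\]
Define a law $\Qb$ as follows. Choose $S\in\CCal$ uniformly. Then draw $\ell$ blocks independently from $\alpha_0\otimes\beta_0$, conditioned to be low for $j\in S$ and high for $j\notin S$. The blocks determine $S$. Let $\Pb$ be the law of $\ell$ unconditioned blocks. By \eqref{eq:delta} and the inequality $p'\geq(1-p)(1-2\delta)$,
\begin{equation}\label{eq:change}
\frac{d\Qb}{d\Pb}\leq\frac1{|\CCal|\,p^s\,p'^{\,\ell-s}}\leq(\ell+1)e^{\delta_0\ell/4}\leq e^{\delta_0\ell/2}.
\end{equation}
In addition, Alice privately draws a uniformly random subfamily $\TCal\subset\CCal$, independently of everything else.

{\em Step 2: the value tells whether $S\in\TCal$.} Form $W_j$, $\ACal_j$, $v_j$ and $\hat v_j$ for each block. For $x=(x_1,\ldots,x_\ell)\in\br^{2kN\ell}$, Alice and Bob define, respectively,
\[
\rho(x):=\max_{S'\in\TCal}\Big(\sum_{j\notin S'}\|W_jx_j\|^2\Big)^{1/2},\qquad
\ACal_*:=\ell^{-1/2}(\ACal_1\times\cdots\times\ACal_\ell),
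\]
with $\rho=0$ if $\TCal$ is empty. The function $\rho$ is an $M_0$-Lipschitz seminorm. A single point $x^\circ\in\ACal_*$ minimizes all the terms $\|W_jx_j\|$ simultaneously, so
\[
\rho_*^2:=\min_{x\in\ACal_*}\rho(x)^2=\rho(x^\circ)^2=\max_{S'\in\TCal}\frac1\ell\sum_{j\notin S'}\hat v_j .
\]
Let $\bar v:=\frac1\ell\sum_{j\notin S}v_j$ and $v_*:=\E_\Qb\bar v$. Then $1/8\leq v_*\leq C$ and $\mathrm{Var}_\Qb\,\bar v\leq C/\ell$. Under $\Qb$ each block has density at most $1/p_0$ with respect to $\alpha_0\otimes\beta_0$. By Lemma \ref{lem:block} and the inequalities of Markov and Chebyshev, with probability at least $0.95$,
\begin{equation}\label{eq:good}
|\bar v-v_*|\leq\frac\omega8,\qquad\frac1\ell\sum_j|\hat v_j-v_j|\leq\frac\omega8 .
\end{equation}
Assume \eqref{eq:good}. If $S\in\TCal$, then $\rho_*^2\geq v_*-\omega/4$. Replacing $S$ by another member of $\CCal$ exchanges at least $\delta\ell$ high blocks in the sum for low ones, and so lowers $\frac1\ell\sum_{j\notin S}v_j$ by at least $\omega$. Hence $\rho_*^2\leq v_*-3\omega/4$ if $S\notin\TCal$. With $\rho_0:=(v_*-3\omega/4)^{1/2}$, there is thus an absolute constant $\epsilon_0>0$ such that
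\begin{equation}\label{eq:gap}
\rho_*\leq\rho_0\ \mbox{ if }S\notin\TCal,\qquad\rho_*\geq\rho_0+\epsilon_0\ \mbox{ if }S\in\TCal .
\end{equation}
Moreover $\frac1\ell\sum_j\hat v_j\leq C$, so $\|x^\circ\|\leq R_0:=CmM_0$. Note that $M_0R_0\leq CN$.

For the Lipschitz class take
\[
f_0:=\rho-\rho_0,\qquad g_0:=M_0\,\dist(\cdot,\ACal_*).
\]
Their sum attains its minimum $\rho_*-\rho_0$ at $x^\circ$. We use $M=M_0$, $R=R_0$ and $\epsilon=\epsilon_0$.

For the smooth class let $f_1$ and $g_1$ be the Moreau envelopes of $f_0$ and $g_0$ with parameter $\epsilon_0/(4M_0^2)$. Their gradients are $(4M_0^2/\epsilon_0)$-Lipschitz, and each lies below the original function by at most $\epsilon_0/8$. Take
\[
f:=f_1+\frac{\epsilon_0}4\Big(\frac{\|x\|^2}{R_0^2}-1\Big),\qquad g:=g_1 .
\]
Comparison with $x^\circ$ shows that $\rho_*-\rho_0-\epsilon_0/2\leq F^*\leq\rho_*-\rho_0$ and that the minimizer has norm at most $\sqrt2R_0$. We use $L=CM_0^2$, $R=2R_0$ and $\epsilon=\epsilon_0/2$.

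In both cases the normalizations at the origin hold, the dimension is at most $n$, and the parameter of Definition \ref{def:gap} is at most $CN\leq T$. So under $\Qb$ the protocol decides whether $S\in\TCal$ with probability at least $0.95\cdot\frac23>0.6$.

{\em Step 3: Alice can guess $S$.} Let $\mathcal V$ consist of the shared coins, Alice's matrices $(A_j)_j$ and the transcript. Given the coins and $(A_j)_j$, the family $\TCal$ is independent of Bob's input. It remains so given $\mathcal V$. Hence $\TCal$ and $S$ are independent given $\mathcal V$. For $S'\in\CCal$ put
\[
q_{S'}:=\Qb(S=S'\mid\mathcal V),\qquad z_{S'}:=\Qb(S'\in\TCal\mid\mathcal V)-\tfrac12 .
\]
The events $\{S'\in\TCal\}$ are initially independent and fair. Superadditivity of relative entropy and Pinsker's inequality give $2\,\E\sum_{S'}z_{S'}^2\leq I(\TCal;\mathcal V)\leq s_*$. The answer of the protocol is determined by $\mathcal V$, so
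\[
0.1\leq\E\sum_{S'}q_{S'}|z_{S'}|\leq\Big(\E\max_{S'}q_{S'}\Big)^{1/2}\Big(\frac{s_*}2\Big)^{1/2}.
\]
Let Alice announce a set $\hat S$ that maximizes $q_{S'}$, using $\ell$ more bits. Then $\Qb(\hat S=S)\geq1/(50s_*)$, and the total cost is at most $s_*+\ell\leq\delta_0\ell D$.

{\em Step 4: the contradiction.} Given $S$, each block in $S$ lies in $\ECal$ independently with probability at least $0.8$, by Corollary \ref{cor:low}. So at least half of them do, except with probability $e^{-c\ell}$. Under $\Qb$ the extended protocol therefore wins, in the sense of Lemma \ref{lem:product}, with probability at least
\[
\frac1{50s_*}-e^{-c\ell}\geq e^{-\delta_0\ell/4}.
\]
Now run the same protocol on blocks drawn from $\Pb$. We regard $\TCal$ as part of its randomness and define Alice's guess arbitrarily where it was not defined. By \eqref{eq:change} it wins with probability at least $e^{-3\delta_0\ell/4}$. This contradicts Lemma \ref{lem:product}.
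\end{proof}

\begin{remark}
An $(\epsilon/4)$-optimal point of norm at most $R$ that is known to both parties settles the value problem with $O(\ln T)$ further bits. Conversely, the protocols of Theorem \ref{the:upper} find such a point. So for these two classes and large $\nu$, the worst-case costs of the two tasks agree up to logarithmic factors in $T$.
\end{remark}

\section{Applications}\label{sec:app}
In this section $n$ and $T$ are sufficiently large.

\subsection{Alternating Linearization and Related Methods}
Consider a method that passes a bounded number of vectors between the two functions in each iteration, with $w$ bits per entry. It may solve any subproblems, choose its parameters adaptively and keep its whole history. Theorem \ref{the:main} shows that it needs $\Omega(\nu/(w\ln^{60}\nu))$ iterations to solve the value problem. Take $T\leq n$ and $w$ polylogarithmic in $T$. Then the iteration count $O(\sqrt{LR^2/\epsilon})$ of the fast method in \cite{GMS} cannot be improved by more than logarithmic factors, even if only the optimal value is required. The same holds for the count $O(MR/\epsilon)$ obtained by smoothing. The hard Lipschitz instances have the form of Example 1, up to an additive constant.

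\subsection{Convex Feasibility}
\begin{corollary}
Let each party hold a closed convex subset of the unit ball in $\br^n$. Deciding with error at most $1/3$ whether the sets meet or are at distance at least $1/T$ requires at least $n\nu/\ln^{60}\nu$ bits.
\end{corollary}
\begin{proof}
In Step 2 of the proof of Theorem \ref{the:main}, intersect $\{x:\rho(x)\leq\rho_0\}$ and $\ACal_*$ with the ball of radius $R_0$, and scale by $1/R_0$. By \eqref{eq:gap}, the sets meet if $S\notin\TCal$. Otherwise their distance is at least $\epsilon_0/(M_0R_0)\geq1/T$. Steps 3 and 4 are unchanged.
\end{proof}

\subsection{Least Squares in Several Passes}
\begin{corollary}
There is an absolute constant $c>0$ with the following property. Consider least squares problems whose matrix has $n$ columns, at most $2n$ rows and condition number at most $n$. Suppose a randomized algorithm makes $r$ passes over the rows, keeps $s$ bits between rows, and estimates the minimum residual within a factor $1+c$ with probability at least $2/3$. Then $rs=\Omega(n^2/\ln^{62}n)$.
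\end{corollary}
\begin{proof}
Take $T=n$ in \eqref{eq:quad}. The function $F+\tau'$ is a least squares objective whose first rows belong to Alice and whose other rows belong to Bob. Pad Alice's rows with an identity matrix on the unused coordinates. By Lemma \ref{lem:block}, the condition number is at most $CmM_0^2\leq n$. The two cases in the proof of Theorem \ref{the:quad} have minimum at most $\tau'$ and at least $\tau'+\delta/16$, so the estimate separates them. The parties simulate the algorithm by exchanging its memory, at cost $O(rs)$.
\end{proof}

\section{Conclusion}\label{sec:conclude}
For sums of two smooth or two Lipschitz convex functions, we have shown that deciding the optimal value to accuracy $\epsilon$ takes $n\min\{n,T\}$ bits, up to logarithmic factors. Accelerated methods and cutting plane methods together attain this bound. Two questions remain open. For quadratic functions with $T$ much smaller than $n$, our bounds leave the gap between $T^2$ and $nT$. Also, in our hard instances both functions are private, so the bounds do not cover problems in which one function is a publicly known regularizer such as the $\ell_1$ norm.

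\begin{thebibliography}{99}
\small
\bibitem{ABK} S. Aaronson, S. Ben-David and R. Kothari, {\em Separations in query complexity using cheat sheets}, STOC, 2016.
\bibitem{AK} D. Alistarh and J. H. Korhonen, {\em Towards tight communication lower bounds for distributed optimisation}, NeurIPS, 2021.
\bibitem{Anshu} A. Anshu, A. Belovs, S. Ben-David, M. G\"o\"os, R. Jain, R. Kothari, T. Lee and M. Santha, {\em Separations in communication complexity using cheat sheets and information complexity}, FOCS, 2016.
\bibitem{AS} Y. Arjevani and O. Shamir, {\em Communication complexity of distributed convex learning and optimization}, NIPS, 2015.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, {\em The gradient complexity of linear regression}, COLT, 2020.
\bibitem{CMS} C. Cacciapuoti, A. Maltsev and B. Schlein, {\em Local Marchenko--Pastur law at the hard edge of sample covariance matrices}, J. Math. Phys., 54 (2013).
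\bibitem{CR} A. Chakrabarti and O. Regev, {\em An optimal lower bound on the communication complexity of Gap-Hamming-Distance}, SIAM J. Comput., 41 (2012).
\bibitem{CS} J. I. Chu and G. Schnitger, {\em The communication complexity of several problems in matrix computation}, J. Complexity, 7 (1991).
\bibitem{DKS} Y. Dagan, G. Kur and O. Shamir, {\em Space lower bounds for linear prediction in the streaming model}, COLT, 2019.
\bibitem{dA} A. d'Aspremont, {\em Smooth optimization with approximate gradient}, SIAM J. Optim., 19 (2008).
\bibitem{Edelman} A. Edelman, {\em Eigenvalues and condition numbers of random matrices}, SIAM J. Matrix Anal. Appl., 9 (1988).
\bibitem{Ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, {\em Improving the bit complexity of communication for distributed convex optimization}, STOC, 2024.
\bibitem{GMS} D. Goldfarb, S. Ma and K. Scheinberg, {\em Fast alternating linearization methods for minimizing the sum of two convex functions}, Math. Program., 141 (2013); arXiv:0912.4571.
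\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman, {\em Rectangles are nonnegative juntas}, SIAM J. Comput., 45 (2016).
\bibitem{KR} S. Karlin and Y. Rinott, {\em Classes of orderings of measures and related correlation inequalities I}, J. Multivariate Anal., 10 (1980).
\bibitem{KN} E. Kushilevitz and N. Nisan, {\em Communication Complexity}, Cambridge University Press, 1997.
\bibitem{Ledoux} M. Ledoux, {\em The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{LT} Z.-Q. Luo and J. N. Tsitsiklis, {\em On the communication complexity of distributed algebraic computation}, J. ACM, 40 (1993).
\bibitem{Raz} R. Raz, {\em A parallel repetition theorem}, SIAM J. Comput., 27 (1998).
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, {\em Communication complexity of convex optimization}, J. Complexity, 3 (1987).
\bibitem{VWW} S. S. Vempala, R. Wang and D. P. Woodruff, {\em The communication complexity of optimization}, SODA, 2020.
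\bibitem{Vershynin} R. Vershynin, {\em High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WS} B. Woodworth and N. Srebro, {\em Tight complexity bounds for optimizing composite objectives}, NIPS, 2016.
\end{thebibliography}
\end{document}
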